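# The Implicit Smooth SQP Method for Mathematical Programs with Complementarity Constraints Has Doubly Exponential Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit smooth SQP method of Jiang and Ralph treats the smoothing parameter as a variable. Its convergence theorem assumes lower-level nondegeneracy. We show that this assumption can be removed, with generalized stationarity as the conclusion, but that no useful rate can be added. Suppose that the data have bounded Lipschitz derivatives, the QP matrices are bounded and uniformly positive definite, the penalty parameter is constant, and the decrease of the merit function is bounded. Then the worst-case number of iterations needed to reach a KKT residual $\varepsilon$ is $2^{2^{\Theta(\varepsilon^{-2})}}$.

For the smoothed min function and identity matrices, this order is attained from most starting points in a box, on three-variable problems with a convex objective and one strongly monotone linear complementarity constraint. From special starting points, it is attained for all four smoothing functions of Jiang and Ralph with suitable matrices $I+O(\varepsilon)$. For the Fischer–Burmeister function and a fixed matrix, the worst case drops to $2^{\Theta(\varepsilon^{-2})}$. Under the same conditions, the explicit method with suitable parameters needs $O(\varepsilon^{-3})$ iterations.

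**Key Words.** Mathematical programs with equilibrium constraints, sequential quadratic programming, smoothing method, global convergence, worst-case complexity, lower bound.

**AMS Subject Classifications.** 90C33, 90C55, 90C60.

## 1 Introduction

Smoothing is a standard way of applying nonlinear programming algorithms to mathematical programs with equilibrium constraints (MPEC). We consider the problem

$$\min_{x,y}\ f(x,y)\quad\text{subject to}\quad g(x,y)\ge0,\qquad 0\le F(x,y)\perp y\ge0, \tag{1}$$

where $f$, $g$ and $F$ are continuously differentiable on $\Re^{n+m}$, with values in $\Re$, $\Re^l$ and $\Re^m$. Let $\psi(a,b,c)$ be smooth for $c\ne0$, and let $\psi(a,b,0)=0$ express complementarity of $a$ and $b$. Two standard choices are

$$\psi_{\rm FB}=\sqrt{a^2+b^2+c^2}-a-b,\qquad \psi_{\min}=\sqrt{(a-b)^2+c^2}-a-b .$$

In the variables $u=(x,y,w,\mu)$, problem (1) becomes

$$\min_u\ f\quad\text{subject to}\quad g\ge0,\qquad h(u):=\big(F(x,y)-w,\ (\psi(y_i,w_i,\mu))_{i=1}^m,\ e^\mu-1\big)=0. \tag{2}$$

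Jiang and Ralph [8] proposed two line search SQP methods for this problem. The *implicit* method applies SQP directly to (2), so that $\mu$ moves with the other variables. The *explicit* method freezes $\mu$ until the search direction is short. They proved global convergence of the implicit method at accumulation points where $h$ is smooth, which lower-level nondegeneracy ensures for the two functions above. For the explicit method they obtained generalized stationarity along a selected subsequence, without nondegeneracy.

This suggests that the implicit method may fail at degenerate points. Theorem 3.1 shows that it does not: under the remaining hypotheses of [8], every accumulation point is generalized stationary. The two methods differ instead in speed. Under conditions (B1), (C1) and (C2) below, we obtain the following worst-case numbers of iterations for a KKT residual $\varepsilon$.

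| Method | Smoothing function | Matrices | Iterations | Results |
|---|---|---|---|---|
| implicit | $\psi_{\min}$ | fixed | $2^{2^{\Theta(\varepsilon^{-2})}}$ | 4.2, 5.1 |
| implicit | any of the four in [8] | variable | $2^{2^{\Theta(\varepsilon^{-2})}}$ | 4.2, 6.2 |
| implicit | $\psi_{\rm FB}$ | fixed | $2^{\Theta(\varepsilon^{-2})}$ | 4.3, 6.3 |
| explicit | any of the four in [8] | variable | $O(\varepsilon^{-3})$ | 4.4 |

In the first and last rows, the initial smoothing parameter is independent of $\varepsilon$. The lower bounds in the middle rows use the initial value $\varepsilon^5$ and special starting points. The last row uses the parameters specified in Section 2. The hard problems depend on $\varepsilon$, but their dimensions and smoothness constants do not.

The main result is Theorem 5.1. It holds for all line search parameters and for most starting points in a box. Its mechanism is the quadratic convergence of Newton's method for $e^\mu-1=0$. After $T$ unit steps, $\mu$ is below $2^{-2^T}$, even if the iterate is far from a solution. If the iterates must then follow a degenerate part of the feasible set, the step sizes can be forced down to about $\mu$. The work lies in showing that the line search does not escape by an occasional long step.

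We mention some related work. Explicit smoothing methods for MPEC go back to [6, 7]. Xu, Ye and Zhang [13] extended explicit smoothing SQP to general nonsmooth programs, again with stationarity along a selected subsequence. Polynomial complexity bounds are known for SQP on smooth equality constrained problems [5]. The order $\varepsilon^{-3}$ is known for methods with a prescribed smoothing schedule [2, 12], and Proposition 4.4 is a routine analog of those results. Complexity bounds for a smoothed augmented Lagrangian method under complementarity constraints are given in [11]. We know of no earlier complexity bound for the implicit method.

The closest negative result that we know is due to Asl and Overton [1]. They show that the gradient method with an Armijo–Wolfe line search can converge to a nonstationary kink of $a|x_1|+x_2$. Our main example uses a similar valley, but every iterate is a point of smoothness and the method does converge to the solution. The device of spending $\varepsilon^{-2}$ steps on a slope of order $\varepsilon$ is familiar from [3].

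Section 2 recalls the algorithms, and Section 3 proves global convergence. Section 4 gives the upper bounds, and Sections 5 and 6 the lower bounds. Section 7 checks our assumptions for the smoothing functions of [8].

Regarding notation, $\|\cdot\|$ is the Euclidean norm, $g_-=\max\{-g,0\}$, and $\partial$ is the Clarke generalized gradient. Derivatives of $f$, $g$ and $h$ are taken with respect to $u$. The partial derivatives of $\psi$ are $\psi_a,\psi_b,\psi_c$, and $\phi=\psi(\cdot,\cdot,0)$. Arithmetic is exact.

## 2 Preliminaries on Smooth SQP

As in [8], we assume throughout that $F$ is a $P_0$-function of $y$ and that $\psi$ has the following properties.

**(A1)** $\psi$ is locally Lipschitz and directionally differentiable, and it is $C^1$ where $c\neq0$.

**(A2)** The zero set of $\phi$ is $\{a\ge0,\ b\ge0,\ ab=0\}$.

**(A3)** The first two coordinates of $\partial\psi(a,b,0)$ form the set $\partial\phi(a,b)$.

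**(A4)** At a zero of $\phi$, each $(p,q,r)\in\partial\psi(a,b,0)$ has $pq\ge0$ and $(p,q)\ne0$. Moreover $p=0$ if $a>0$, and $q=0$ if $b>0$.

**(A5)** $\psi_a\psi_b>0$ where $c\ne0$.

The following algorithm is then well defined [8, Section 5]. We omit its termination test.

**Algorithm: Implicit Smooth SQP**

**Step 0.** Choose $\rho_{-1},\delta_1,\delta_2>0$, $\sigma,\tau\in(0,1)$, and $u^0$ with $\mu_0>0$. Set $k=0$.

**Step 1.** Choose a symmetric positive definite $W_k$. With all functions evaluated at $u^k$, let $(d^k,\xi^k)$ solve
$$\min\ \nabla f^Td+\tfrac12d^TW_kd+\rho_{k-1}\textstyle\sum_i\xi_i\quad\text{subject to}\quad g+g'd+\xi\ge0,\quad h+h'd=0,\quad\xi\ge0 .$$
Let $\lambda^k=(\lambda_g,\lambda_h)$ be multipliers of the first two constraints.

**Step 2.** Put $\tilde\rho_k=\rho_{k-1}$ if $\|\lambda^k\|_\infty\le\rho_{k-1}$, and $\tilde\rho_k=\|\lambda^k\|_\infty+\delta_1$ otherwise. Put $\rho_k=\tilde\rho_k$ if $\xi^k=0$, and $\rho_k=\tilde\rho_k+\delta_2$ otherwise.

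**Step 3.** With $\Theta=f+\rho_{k-1}\|g_-\|_1+\tilde\rho_k\|h\|_1$, let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ such that
$$\Theta(u^k+td^k)-\Theta(u^k)\le-\sigma t\,(d^k)^TW_kd^k. \tag{3}$$

**Step 4.** Set $u^{k+1}=u^k+t_kd^k$, increase $k$, and return to Step 1.

The explicit method fixes $d\mu=0$ and leaves the last row of $h$ out of the QP. After Step 3, it multiplies $\mu$ by $\beta_\mu\in(0,1)$ if $\|d^k\|\le\mu_k$. This is the algorithm of [8, Section 6] with its parameters chosen as $\varepsilon_0=\mu_0$ and $\beta_\varepsilon=\beta_\mu$.

We use two further conditions from [8].

**(B1)** The eigenvalues of all $W_k$ lie in a fixed interval $[\alpha,\beta]$ with $\alpha>0$.

**(B2)** The sequence $\{\rho_k\}$ is eventually constant.

Call iteration $k$ *steady* if $\rho_k=\rho_{k-1}=:\rho$. In that case $\xi^k=0$, $\Theta=f+\rho(\|g_-\|_1+\|h\|_1)$, and

$$\nabla f+Wd-g'^T\lambda_g+h'^T\lambda_h=0,\quad 0\le g+g'd\perp\lambda_g\ge0,\quad h+h'd=0,\quad\|\lambda\|_\infty\le\rho. \tag{4}$$

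For the explicit method, the $\mu$-row of the first equation and the last row of $h$ are omitted.

**Definition 2.1** *A point $u$ with $\mu>0$ is $\varepsilon$-stationary if, for some $\lambda$, the vectors*
$$\nabla f-g'^T\lambda_g+h'^T\lambda_h,\qquad\min\{g,\lambda_g\},\qquad h$$
*all have norm at most $\varepsilon$. A point $(x,y,w)$ is generalized stationary if it satisfies the KKT conditions of (2) with $\mu$ fixed at $0$ and each $\nabla\phi(y_i,w_i)$ replaced by an element of $\partial\phi(y_i,w_i)$.*

By (A4), generalized stationary points are C-stationary in the sense of [10].

For a function $G$ write $\mathcal E_G(t)=G(u+td)-G(u)-tG'(u)d$, and put
$$R(t)=|\mathcal E_f(t)|+\rho\|\mathcal E_g(t)\|_1+\rho\|\mathcal E_h(t)\|_1 .$$

**Lemma 2.2**

*(i) In a steady iteration of either method, (3) holds for every $t\in(0,1]$ with $R(t)\le(1-\sigma)t\,d^TWd$.*

*(ii) In the implicit method, $0<\mu_{k+1}<\mu_k$ and $\mu_{k+1}\ge(1-t_k)\mu_k$. If $t_k=1$ and $\mu_k\le1$, then $\mu_k^2/3\le\mu_{k+1}\le\mu_k^2/2$.*

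**Proof.** By (4), $g+tg'd\ge(1-t)g$, $h+th'd=(1-t)h$, and
$$\nabla f^Td=-d^TWd-\lambda_g^Tg+\lambda_h^Th\le-d^TWd+\rho(\|g_-\|_1+\|h\|_1).$$
Hence $\Theta(u+td)-\Theta(u)\le-t\,d^TWd+R(t)$, which gives (i). Part (ii) follows from $d\mu=e^{-\mu}-1$ and Taylor's formula. ∎

## 3 Global Convergence without Lower-Level Nondegeneracy

The next result removes the smoothness hypothesis from the stationarity assertion of [8, Theorem 5.10(i)]. Its finite length argument is standard in trust region theory [4]. The additional observation is that summable step sizes keep $\mu$ away from zero.

**Theorem 3.1** *Suppose (B1) and (B2) hold. If $u^*=(x^*,y^*,w^*,\mu^*)$ is an accumulation point of the implicit method, then $\mu^*=0$ and $(x^*,y^*,w^*)$ is generalized stationary.*

**Proof.** All late iterations are steady, so $\Theta(u^k)$ eventually decreases to $\Theta(u^*)$. By (3), $\sum t_k\|d^k\|^2<\infty$.

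We claim that $(u^k,d^k)\to(u^*,0)$ along a subsequence. Otherwise there is $r>0$ such that $\|d^k\|\ge r$ for all large $k$ with $\|u^k-u^*\|\le r$. For those $k$ we have $\|u^{k+1}-u^k\|\le t_k\|d^k\|^2/r$. Choose a large $j$ with
$$\|u^j-u^*\|+r^{-1}\sum_{k\ge j}t_k\|d^k\|^2\le r.$$
By induction, all later iterates stay within distance $r$ of $u^*$. Hence $u^k\to u^*$ and $\sum t_k<\infty$.

Lemma 2.2(ii) now gives $\mu^*>0$, so $h$ is $C^1$ near $u^*$. The directions are bounded by (4), and therefore $R(t)=o(t)$ uniformly for large $k$. Since $\|d^k\|\ge r$, Lemma 2.2(i) bounds $t_k$ away from zero. This contradiction proves the claim.

Along the subsequence, $\lambda^k$ and $h'(u^k)$ are bounded, so we may pass to the limit in (4). We obtain $h(u^*)=0$, hence $\mu^*=0$. The limits of $\nabla\psi(y_i^k,w_i^k,\mu_k)$ lie in $\partial\psi(y_i^*,w_i^*,0)$, and (A3) gives generalized stationarity. ∎

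## 4 Upper Bounds

We impose the following conditions on the first $N$ iterations, with constants $\Delta>0$ and $L\ge1$.

**(C1)** These iterations are steady, $\mu_0\le1$, and $\Theta(u^k)\ge\Theta(u^0)-\Delta$ for $k\le N$.

**(C2)** The points $u^0,\dots,u^N$ and $u^k+d^k$, $k<N$, lie in a convex subset of $\{0<\mu\le1\}$. On this set, $\nabla f$, $g'$ and $F'$ are bounded by $L$ and are $L$-Lipschitz. Also $\psi$ is $C^2$ at the corresponding points $(y_i,w_i,\mu)$, with $\|\nabla\psi\|\le L$ and $\|\nabla^2\psi\|\le L/\mu$.

In this section $0<\varepsilon\le1$. The letters $c,C$ denote positive constants that depend only on $l,m,L,\Delta,\alpha,\beta,\sigma,\tau,\rho$ and $\beta_\mu$.

**Lemma 4.1** *Suppose (B1), (C1) and (C2) hold, and let $k<N$. Then $\|d^k\|+\|h(u^k)\|\le C$ and $t_k\ge c\mu_k$. The point $u^k$ is $C\|d^k\|$-stationary for the implicit method, and $C(\|d^k\|+\mu_k)$-stationary for the explicit method.*

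**Proof.** The bounds on $d^k$, $h$ and the residuals follow from (4), using $\min\{g+g'd,\lambda_g\}=0$. For the explicit method, choose the multiplier of $e^\mu-1$ to annihilate the $\mu$-row. For $t\le1/2$, the smoothing parameter stays above $\mu_k/2$ along the step, so $R(t)\le Ct^2\|d^k\|^2/\mu_k$. Lemma 2.2(i) gives $t_k\ge c\mu_k$. ∎

Put $\ell_k=\ln(3/\mu_k)\ge1$.

**Theorem 4.2** *Suppose the implicit method satisfies (B1), (C1) and (C2), and none of $u^0,\dots,u^{N-1}$ is $\varepsilon$-stationary. Then*
$$S:=\sum_{k<N}t_k\le C\varepsilon^{-2},\qquad\ell_N\le\ell_0\exp(C\varepsilon^{-2}),\qquad N\le(3/\mu_0)^{\exp(C\varepsilon^{-2})}.$$

**Proof.** Lemma 4.1 gives $\|d^k\|\ge c\varepsilon$, so summing (3) bounds $S$. By Lemma 2.2(ii), $\ell_{k+1}\le2\ell_k$ if $t_k=1$, and $\ell_{k+1}\le\ell_k+t_k/(1-\tau)$ if $t_k\le\tau$. In both cases $\ell_{k+1}\le\ell_k\exp(t_k/(1-\tau))$, which bounds $\ell_N$. Finally, $N\le S/(c\mu_N)$. ∎

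One exponential disappears for the Fischer–Burmeister function with a fixed matrix. The reason is that every change of $\nabla\psi_{\rm FB}$ pushes the value of $\psi_{\rm FB}$ upward, which limits oscillation.

**Theorem 4.3** *In Theorem 4.2, suppose also that $\psi=\psi_{\rm FB}$ and that $W_k=W$ for all $k$. Then $N\le\ell_0^3\exp(C\varepsilon^{-2})$.*

**Proof.** Write $v_i=(y_i,w_i,\mu)$ and $\hat v_i=v_i/\|v_i\|$, so that $\nabla\psi(v_i)=\hat v_i-(1,1,0)$. Let $\hat v=(\hat v_1,\dots,\hat v_m)$ and
$$P(s)=\operatorname{sign}(s)\ln(1+|s|/\mu_N).$$
Then $P'(s)=1/(|s|+\mu_N)$, and $|P(s)|\le C\ell_N$ for bounded $s$. The linearization error of $\psi(v_i)$ is $E_i(t)=\|v_i+t\,dv_i\|-\hat v_i^T(v_i+t\,dv_i)$. It satisfies
$$0\le E_i(t)\le\min\Big\{2t\|dv_i\|,\ \frac{t^2\|dv_i\|^2}{2\|v_i\|}\Big\}. \tag{5}$$

*Variation of the gradients.* Fix $i$, and mark the next iterate by $+$. With $\vartheta=\|\hat v_i^+-\hat v_i\|^2/8\le1/2$, we have
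$$\psi^+-(1-t_k)\psi=E_i(t_k)=4\vartheta\|v_i^+\|\ge\vartheta(|\psi^+|+\mu_N),$$
because $|\psi^+|\le3\|v_i^+\|$. Integrating $P'$, and using concavity of $P$ on $[0,\infty)$, gives
$$P(\psi^+)\ge P((1-t_k)\psi)+\vartheta/2\ge P(\psi)-t_k|P(\psi)|+\vartheta/2 .$$
Summation yields $\sum_{k<N}\|\hat v^{k+1}-\hat v^k\|^2\le C\ell_N(1+S)$. By the Cauchy–Schwarz inequality,
$$\sum_{k<N}\big(\|u^{k+1}-u^k\|+\|\hat v^{k+1}-\hat v^k\|\big)\le C\varepsilon^{-2}\sqrt{N\ell_N}. \tag{6}$$

*Variation of the directions.* By (4), $d^k$ minimizes the $\alpha$-strongly convex function
$$Q_k(d)=\nabla f^Td+\tfrac12d^TWd+\rho\|(g+g'd)_-\|_1+\rho\|h+h'd\|_1,$$
with data evaluated at $u^k$. Since the directions are bounded,
$$\alpha\|d^k-d^j\|^2\le(Q_k-Q_j)(d^j)-(Q_k-Q_j)(d^k)\le C\big(\|u^k-u^j\|+\|\hat v^k-\hat v^j\|\big). \tag{7}$$

*Short steps.* If $t_k<1$, then $t=t_k/\tau$ was rejected. Lemma 2.2(i) gives
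$$(1-\sigma)\alpha t\|d^k\|^2<Ct^2\|d^k\|^2+\rho\sum_iE_i(t).$$
Thus either $t_k\ge c$, which happens at most $C\varepsilon^{-2}$ times, or $E_i(t)\ge ct\|d^k\|^2$ for some $i$. In the latter case we say that $i$ *restricts* iteration $k$. Then (5) gives a constant $c_1>0$ such that
$$\|dv_i^k\|\ge c_1\varepsilon^2,\qquad t_k\ge c_1\|v_i^k\|. \tag{8}$$

By (6) and (7), the iterations can be split into at most $C\varepsilon^{-6}\sqrt{N\ell_N}$ consecutive blocks, within each of which $\|d^k-d^j\|\le c_1\varepsilon^2/2$. Suppose $i$ restricts an iteration $j$ of some block. Put $s_k=(v_i^k)^Tdv_i^j/\|dv_i^j\|$. Throughout this block, $s_{k+1}-s_k\ge c_1\varepsilon^2t_k/2>0$.

Whenever $i$ restricts an iteration $k$ of the block, (8) gives $|s_k|\le C$ and $s_{k+1}-s_k\ge c\varepsilon^2(|s_k|+\mu_N)$. Hence $P(s_{k+1})-P(s_k)\ge c\varepsilon^2$. So $i$ restricts at most $C\varepsilon^{-2}\ell_N$ iterations of the block.

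Altogether $N\le C\varepsilon^{-8}\ell_N^{3/2}\sqrt N$, that is, $N\le C\varepsilon^{-16}\ell_N^3$. Theorem 4.2 completes the proof. ∎

**Proposition 4.4** *Suppose the explicit method satisfies (B1), (C1) and (C2), and none of $u^0,\dots,u^{N-1}$ is $\varepsilon$-stationary. Then $N\le C(\mu_0\varepsilon)^{-3}$.*

**Proof.** If $\mu$ is reduced at iteration $k<N$, then $u^k$ is $C\mu_k$-stationary, so $\mu_k\ge c\varepsilon$. There are therefore at most $C(1+|\ln\varepsilon|)$ reductions, and $\mu_k\ge c\mu_0\varepsilon$ throughout. The reductions increase $\Theta$ by at most $\rho mL$ in total. Every other iteration decreases $\Theta$ by at least $c\mu_k^3$. ∎

## 5 A Doubly Exponential Example with Identity Matrices

### 5.1 The Problem and the Main Result

For $a>0$ let $H_a(s)=\int_0^s\min\{a,\max\{0,r\}\}\,dr$. This function is convex and has a $1$-Lipschitz derivative. It vanishes for $s\le0$ and has slope $a$ for $s\ge a$. Given $b,M>0$, put $a=M\varepsilon^2$ and consider

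$$\begin{array}{rl}\min\limits_{x\in\Re^2,\ y\in\Re}&\tfrac12\big(x_1^2+y^2+(y-x_1)^2\big)+H_a(5y-4x_1-x_2)+H_{2\varepsilon}(|x_2+b/\varepsilon|)\\ \text{subject to}&0\le y-x_1\perp y\ge0 .\end{array} \tag{9}$$

The objective is nonnegative, convex, coercive and piecewise quadratic. Its gradient has an absolute Lipschitz constant. The lower level is strongly monotone, and the gradients of $y$ and $y-x_1$ are linearly independent. Starting points are taken from the box
$$\mathcal B_\varepsilon:\qquad|x_1|\le b,\quad|y|\le b,\quad b/\varepsilon\le x_2\le2b/\varepsilon,\quad b\le\mu\le2b,$$
with $w=y-x_1$. Both methods preserve this last equation.

**Theorem 5.1** *Let $\psi=\psi_{\min}$ and $W_k=I$. Fix $\sigma,\tau\in(0,1)$ and $\rho=\rho_{-1}>0$. There is $b>0$ such that, for each $\nu\in(0,1)$, there is $M>0$ for which the following hold for all sufficiently small $\varepsilon$.*

*(i) From every point of $\mathcal B_\varepsilon$, both methods satisfy (C1) and (C2) for all $N$, with $\Delta=1$ and an absolute constant $L$. The implicit method converges to the global minimizer of (9). The explicit method finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ iterations.*

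*(ii) Outside a subset of $\mathcal B_\varepsilon$ of relative volume at most $\nu$, no iterate $u^k$ of the implicit method with*
$$k\le2^{2^{b/(4\varepsilon^2)}}$$
*is $\varepsilon$-stationary. At each of these iterates, $f$ exceeds the optimal value by at least $b$.*

We use the coordinates $p=y-w=x_1$ and $q=y+w$. In them,
$$\psi=\sqrt{p^2+\mu^2}-q,\qquad x_1^2+y^2+w^2=\tfrac12(3p^2+q^2),\qquad5y-4x_1=\tfrac12(5q-3p).$$
We also write $(s,\bar s)=(p,\mu)/\sqrt{p^2+\mu^2}$. In this section, $C$ denotes an absolute constant.

**Proof of Theorem 5.1(i).** The columns of $h'$ belonging to $(y,w,\mu)$ form the matrix
$$\begin{pmatrix}1&-1&0\\s-1&-s-1&\bar s\\0&0&e^\mu\end{pmatrix}.$$
For $0<\mu\le1$, this matrix and its leading $2\times2$ block have uniformly bounded inverses. Hence, in either method,
$$\|d\|+\|\lambda\|\le C(\|h\|+\|\nabla f\|)\le C(\Theta/\rho+\sqrt\Theta).$$
Here we used $\|\nabla f\|^2\le Cf$, which holds because $f\ge0$ has a Lipschitz gradient.

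On $\mathcal B_\varepsilon$ we have $\Theta\le C(1+\rho)b$. Steady steps do not increase $\Theta$, and the explicit reductions of $\mu$ add at most $2\rho b$ in total. For small $b$, induction shows that all iterations are steady, with $\Theta\le1$ and $\|d\|\le1$. This gives (C1), and also (C2) on a set of the form $\{f\le C,\ 0<\mu\le1\}$. Proposition 4.4 now applies.

Consider a generalized stationary point. Feasibility gives $5y-4x_1=\max\{x_1,-4x_1\}\ge0$. Since $a<2\varepsilon$, the equation $\partial f/\partial x_2=0$ forces $0\le x_2+b/\varepsilon\le a$. The argument of $H_a$ then exceeds $a$, so $x_2=a-b/\varepsilon$. Along either feasible branch with $x_1\ne0$, the derivative of $f$ in the direction of increasing $|x_1|$ is positive. Hence $x_1=y=w=0$.

This point is the global minimizer. Indeed, replacing $(x_1,y)\neq0$ by $0$ decreases $f$ at a feasible point, and $f$ is convex in $x_2$. The optimal value is at most $ab/\varepsilon=Mb\varepsilon$. The iterates are bounded, so Theorem 3.1 shows that they converge to this point. ∎

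### 5.2 The Unit Steps

Fix $\gamma\in(0,1/2)$ and put
$$T=\lceil x_2^0/(2\varepsilon)\rceil\ge b/(2\varepsilon^2),\qquad\zeta=T-x_2^0/(2\varepsilon).$$

**Lemma 5.2** *Let $b$ be sufficiently small in terms of $\rho$, and let $\zeta\in[\gamma,1-\gamma]$. For small $\varepsilon$, the first $T$ steps are unit steps, and*
$$x_2^T=-2\varepsilon\zeta,\qquad\mu_T\le2^{-2^T},\qquad|p^T|\le\mu_T/6,\qquad0\le q^T\le\mu_T .$$

(Here and below, a superscript $T$ on a scalar is an iteration index.)

**Proof.** We show by induction that
$$x_2^k=2\varepsilon(T-k-\zeta),\qquad\mu_k\le2^{-2^k},\qquad|p^k|,|q^k|\le3\mu_k .$$
This holds for $k=0$ if $b\le1/4$. Suppose it holds for some $k<T$. Then $x_2^k\ge2\varepsilon\gamma(T-k)>12\mu_k$ for small $\varepsilon$, as one sees by treating $k\le T/2$ and $k>T/2$ separately. So the term $H_a$ vanishes near $u^k$.

Consequently $dx_2=-2\varepsilon$. Mark the point $u^k+d^k$ by $+$. By homogeneity of $\psi$, its linearized equation is $q^+=sp^++\bar s\mu^+$. The QP minimizes $3(p^+)^2+(q^+)^2$ subject to this equation, so
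$$p^+=-\frac{s\bar s}{3+s^2}\,\mu^+,\qquad q^+=\frac{3\bar s}{3+s^2}\,\mu^+ .$$
Thus $|p^+|\le\mu^+/6$ and $0\le q^+\le\mu^+$, where $\mu^+\le\mu_k^2/2$.

At the new point, the term $H_a$ is zero if $k+1<T$, and at most $3a\varepsilon$ if $k+1=T$. Therefore
$$\Theta(u^k+d^k)-\Theta(u^k)+\sigma\|d^k\|^2\le-4(1-\sigma)\varepsilon^2+3a\varepsilon-\rho\mu_k+C(1+\rho)\mu_k^2 .$$
The right side is negative for small $b$ and $\varepsilon$, so the unit step is accepted. ∎

### 5.3 An Invariant Set for the Line Search

After iteration $T$, the ratio $z=p/\mu$ will follow a scalar recursion, up to small errors. To describe it, put
$$r(z)=\sqrt{1+z^2},\qquad V(z)=\frac{5r'(z)-3}{3+r'(z)^2},\qquad D(z,\eta)=\frac{r(z-\eta V(z))-r(z)}{\eta}+r'(z)V(z).$$
The only zero of $V$ is $z=3/4$, and $V'(3/4)=16/21$. A long step becomes possible if $z$ lands very close to $3/4$. The next lemma excludes this whenever the scaled step $\eta$ stays away from $21/16$.

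**Lemma 5.3** *For each $\gamma'\in(0,1)$ there are $\theta,\bar\eta>0$, $c_0\in(0,1/2]$, and a compact subset $J'$ of the interior of*
$$J=\{z:\ c_0\le|z-3/4|\le1\}$$
*such that the following hold for $z\in J$ and $\eta>0$.*

*(i) If $D(z,\eta)\le2\theta$, then $\eta\le\bar\eta$.*

*(ii) If in addition $D(z,\eta/\tau)\ge\theta/2$ and $|1-16\eta/21|\ge\gamma'$, then $z-\eta V(z)\in J'$.*

**Proof.** Write $e=z-3/4$ and $V(z)=\kappa(e)e$. The function $\kappa$ is continuous on $[-1,1]$, with $\kappa(0)=16/21$ and bounds $0<\kappa_-\le\kappa\le\kappa_+$. We have $r''\le1$ everywhere and $r''\ge1/32$ on $[-3,3]$. By convexity, $D$ is nondecreasing in $\eta$. Hence
$$\tfrac1{64}\min\{\eta V^2,|V|\}\le D(z,\eta)\le\tfrac12\eta V^2. \tag{10}$$

Put $c_1=\tau/\kappa_+$, $c_2=128/\kappa_-$ and $c_0=(\gamma'/4)\sqrt{c_1\theta/3}$. For small $\theta$ we have $|V|\ge\kappa_-c_0>128\theta$ on $J$. Then $D(z,\eta)\le2\theta$ implies $\eta V^2\le128\theta$, which proves (i).

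Under the hypotheses of (ii), (10) also gives $\eta V^2\ge\tau\theta$. Let $\omega=\eta\kappa(e)$. The new value of $e$ is $e^+=(1-\omega)e$, and
$$c_1\theta\le\omega e^2\le c_2\theta .$$
We consider three cases, taking $\theta$ small.

*Case I: $\omega\le1/2$.* Here $|e^+|\ge|e|/2\ge\sqrt{c_1\theta/2}\ge2c_0$. Also $|e^+|=|e|-\omega|e|\le1-c_1\theta$.

*Case II: $1/2<\omega<3$.* Here $c_1\theta/3\le e^2\le2c_2\theta$. Thus $|\omega-16\eta/21|\le3|1-\kappa(0)/\kappa(e)|\le\gamma'/2$. It follows that $2c_0\le\gamma'|e|/2\le|e^+|\le2\sqrt{2c_2\theta}\le1/2$.

*Case III: $\omega\ge3$.* Here $2c_0\le2|e|\le|e^+|\le\omega|e|\le c_2\theta/c_0\le1/2$.

So we may take $J'=\{z:\ 2c_0\le|z-3/4|\le1-c_1\theta\}$. ∎

Apply Lemma 5.3 with $\gamma'=(1-\tau^\gamma)/2$, and set
$$M=\frac{4(1-\sigma)}{\rho\theta}.$$
Call a starting point *good* if
$$\zeta\in[\gamma,1-\gamma]\qquad\text{and}\qquad\operatorname{dist}\Big(\log_\tau\frac{16a}{21\mu_T},\ \mathbb Z\Big)\ge\gamma. \tag{11}$$

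**Lemma 5.4** *Let the starting point be good, and put $\delta=\sqrt{\mu_T}$. For small $\varepsilon$ and $T\le k\le T+1/\delta$,*
$$z^k\in J,\qquad\psi(y^k,w^k,\mu_k)\ge0,\qquad t_k\le\bar\eta\mu_k/a,\qquad x_2^k\ge-2\varepsilon .$$

**Proof.** The first two assertions hold at $k=T$ by Lemma 5.2. Suppose they hold at $k$, and that the step size bound holds at $T,\dots,k-1$. We prove the last two assertions at $k$ and the first two at $k+1$. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in $k$ and in the starting point.

We have $\sum_{j=T}^{k-1}t_j\le\bar\eta\delta/a$. This is smaller than any power of $\varepsilon$, because $\delta\le2^{-2^{T-1}}$. Since $\|d^j\|\le1$, the quantities $p,q,\mu,\psi$ and $x_2+2\varepsilon\zeta$ are all $o(a)$ at $u^k$. In particular $x_2^k\ge-2\varepsilon$. Lemma 2.2(ii) also gives $\mu_k=(1-o(1))\mu_T$.

The argument of $H_a$ is $2\varepsilon\zeta+o(a)>a$. Therefore, near $u^k$,
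$$f=\tfrac14(3p^2+q^2)+\tfrac a2(5q-3p)+(2\varepsilon-a)x_2+\text{const}. \tag{12}$$
The linearized equation for $\psi$ is $dq=s\,dp+\bar s\,d\mu+\psi=s\,dp+o(a)$, where $s=r'(z)$. Substituting this in the QP gives
$$dx_2=-(2\varepsilon-a),\qquad dp=-aV(z)+o(a).$$
The argument of $H_a$ increases along $d$, and (12) remains valid on the whole segment $[u^k,u^k+d^k]$.

On this segment, $\psi$ takes the value $(1-t)\psi+E(t)$, where
$$E(t)=\|(p+t\,dp,\ \mu+t\,d\mu)\|-\|(p,\mu)\|-t(s\,dp+\bar s\,d\mu)\ge0 .$$
Hence $\psi$ stays nonnegative. As a function of the displacement $t(dp,d\mu)$, the error $E$ is $2$-Lipschitz. Replacing this displacement by $(-taV(z),0)$ gives
$$E(t)=at\,\big(D(z,at/\mu)+o(1)\big).$$
Since $4(1-\sigma)\varepsilon^2=\rho\theta a$, we obtain, uniformly for $t\in(0,1]$,
$$\begin{aligned}\Theta(u^k+td^k)-\Theta(u^k)+\sigma t\|d^k\|^2&=\rho E(t)-t\big(4(1-\sigma)\varepsilon^2+o(a)\big)\\&=\rho at\,\big(D(z,at/\mu)-\theta+o(1)\big).\end{aligned} \tag{13}$$

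Let $\eta=at_k/\mu_k$. Acceptance of $t_k$ and (13) give $D(z,\eta)\le2\theta$. By Lemma 5.3(i), $t_k\le\bar\eta\mu_k/a<1$. Thus $t_k/\tau$ was tried and rejected, so $D(z,\eta/\tau)\ge\theta/2$.

Because $t_k$ is a power of $\tau$, (11) gives $|1-16at_k/(21\mu_T)|\ge2\gamma'$. Hence $|1-16\eta/21|\ge\gamma'$. Lemma 5.3(ii) now gives $z-\eta V(z)\in J'$. Finally,
$$z^{k+1}=\frac{p+t_k\,dp}{\mu+t_k\,d\mu}=z-\eta V(z)+o(1)\in J. \qquad∎$$

**Proof of Theorem 5.1(ii).** From a good starting point, $x_2^k\ge-2\varepsilon$ for all $k\le T+2^{2^{T-1}}$, and $T-1\ge b/(4\varepsilon^2)$. At these iterates, $\partial f/\partial x_2\ge2\varepsilon-a>\varepsilon$. Since $x_2$ occurs in no constraint, they are not $\varepsilon$-stationary. Moreover $f\ge2b-6\varepsilon^2$ there, while the optimal value is at most $Mb\varepsilon$.

It remains to estimate the volume on which (11) fails. The first condition excludes a fraction $2\gamma+o(1)$ of the values of $x_2^0$. Fix one of the other values, and hence $T$. Then $\mu_T$ is the $T$-th iterate of $\chi(\mu)=\mu-1+e^{-\mu}$, starting from $\mu_0$. We have $\mu\chi'(\mu)/\chi(\mu)=2+O(\mu)$ and $\sum_{k<T}\mu_k\le4b$. For small $b$ it follows that
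$$\frac{d\ln\mu_T}{d\mu_0}=\frac1{\mu_0}\prod_{k<T}\frac{\mu_k\chi'(\mu_k)}{\chi(\mu_k)}\in\Big[\frac{2^{T-2}}b,\ \frac{2^{T+1}}b\Big].$$

Thus $\ln\mu_T$ ranges over an interval of length at most $2^{T+1}$. The values excluded by (11) form a set of period $|\ln\tau|$ and density $2\gamma$. Their preimage in $[b,2b]$ has length at most
$$2^{2-T}b\cdot2\gamma\,(2^{T+1}+|\ln\tau|)=(16\gamma+o(1))\,b .$$
The choice $\gamma=\nu/20$ completes the proof. ∎

## 6 Lower Bounds for Other Smoothing Functions

By Theorem 4.3, no doubly exponential example with a fixed matrix exists for $\psi_{\rm FB}$ under (C1) and (C2). We show that an $O(\varepsilon)$ variation of the matrices restores the double exponential, and that Theorem 4.3 has the correct order. We need one more property of $\psi$.

**(A6)** There is $K\ge1$ such that $\psi$ is $K$-Lipschitz on $[-1,1]^3$ and $|\phi(-a,0)|\ge a/K$ for $0\le a\le1$. Moreover, if $0<a\le1$, $c>0$ and $\omega:=|b|+c\le a/K$, then
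$$|\psi_b|\ge1/K,\qquad|\psi_a|\le K(\omega+\omega^2/a^2),\qquad|\psi-b\psi_b-c\psi_c|\le K\omega^2/a .$$

Both examples have a linear objective and affine data. With $x=(x_0,\dots,x_m)$, they are
$$\min\ 3\varepsilon x_0+\pi y_1\quad\text{subject to}\quad x_0\ge0,\qquad0\le y_i-x_i\perp y_i\ge0\quad(i=1,\dots,m). \tag{14}$$
Fix $\sigma,\tau\in(0,1)$ and $\rho=\rho_{-1}>0$. Constants in this section depend only on these numbers and on $K$. Put
$$v=\frac{20K\varepsilon^2}{\rho(1-\tau)},\qquad T=\lfloor c_*\varepsilon^{-2}\rfloor,\qquad\bar\delta=2^{-2^{T-2}},$$
where $c_*\in(0,1/7]$ is small enough that $Tv\le1/4$. The coefficient $\pi$ will be $0$ or $2v$.

We start from $x_0=1/\varepsilon$, $x_i=y_i$, $w=0$ and $\mu_0=\varepsilon^5$. The equations $w_i=y_i-x_i$ are then preserved. In all iterations considered below, $dx_0=-3\varepsilon$, and the step sizes sum to at most $T+2$. Hence $x_0\ge1/(2\varepsilon)$, and the upper-level constraint is inactive in the QP.

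None of these iterates is $\varepsilon$-stationary, since that would require both $|\lambda_g|\le\varepsilon$ and $|3\varepsilon-\lambda_g|\le\varepsilon$. They will have $0<y_i<1/2$ and $w=O(\varepsilon^5)$. So, once they are shown to be steady, (C1) holds with $\Delta=4$. For the functions of Section 7, (C2) holds with $L$ independent of $\varepsilon$.

Write $\omega=\|w\|_\infty+\mu$. If $\omega\le y_i/K$, the linearized equation for $\psi$ and (A6) give
$$|w_i+dw_i|=\frac{|\psi-w_i\psi_b-\mu\psi_c+\psi_c(\mu+d\mu)+\psi_ady_i|}{|\psi_b|}\le\frac{2K^2\omega^2}{y_i}+K|\psi_a||dy_i|. \tag{15}$$

**Lemma 6.1** *Let $0<\delta\le\bar\delta$. Consider a steady iteration for (14) with $x_0\ge1/(2\varepsilon)$, $w_i=y_i-x_i$, $0\le y_i\le1/2$ and $\omega\le\delta^2$. Suppose that*
$$dx_0=-3\varepsilon,\qquad\|dy\|_\infty\le2v,\qquad dw=O(\delta^2),\qquad d^TWd=(9+o(1))\varepsilon^2 .$$
*Let $t\le1$ be a power of $\tau$ with $tv\ge\delta$ and $y+t\,dy\ge0$. Suppose that, for some $i$,*
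$$y_i\le\frac{1+\tau}{2\tau}\,tv+O(\delta^2),\qquad dy_i=-v+O(\delta^2).$$
*Then the line search returns $t$, provided $\varepsilon$ is small.*

**Proof.** For $t'\in[t,1]$ we have $\delta^2=o(t'\varepsilon^2)$. By Lipschitz continuity of $\psi$,
$$\Theta(u+t'd)-\Theta(u)=-(9+o(1))\varepsilon^2t'+\rho\sum_j|\phi(y_j+t'dy_j,0)| .$$
At $t'=t$ the sum vanishes, so $t$ is acceptable. For $t'\ge t/\tau$ we have $y_i+t'dy_i\le-(1-\tau)vt'/2+O(\delta^2)$. By (A6), the last term is then at least $(10-o(1))\varepsilon^2t'$, so $t'$ is rejected. ∎

**Theorem 6.2** *Suppose (A6) holds, and take $m=2$ and $\pi=0$ in (14). For small $\varepsilon$, there are a starting point with $\mu_0=\varepsilon^5$ and matrices $W_k=I+O(\varepsilon)$ such that the first $2^{2^{T-3}}$ iterations of the implicit method are steady and produce no $\varepsilon$-stationary point.*

**Proof.** We first show that $dy$ can be prescribed. Let $e_0$ be the unit vector of $x_0$. Suppose $d=-3\varepsilon e_0+\tilde d$ satisfies $h+h'd=0$, where $\tilde d\perp e_0$ and $\tilde d=O(\varepsilon^2)$. Define $W$ by
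$$W^{-1}=I-\frac{\tilde de_0^T+e_0\tilde d^T}{3\varepsilon}.$$
Then $W=I+O(\varepsilon)$ and $Wd=-\nabla f$. So $d$ solves the QP with $\xi=0$ and $\lambda=0$. The multiplier is unique, since $h'$ has full row rank. The iteration is therefore steady, and $d^TWd=9\varepsilon^2$. Below we prescribe $dy=O(v)$, and the linearized equations determine the rest of $\tilde d$.

Start from $y=(v,v)$ and take $dy=0$ for $k<T$. By (15), a unit step gives $\omega_{k+1}\le3K^2\omega_k^2/v$. The penalty terms are $O(\varepsilon^5)$ before and after the step, while $f$ decreases by $9\varepsilon^2$. So the unit step is accepted. As $3K^2\omega_0/v\le1/2$, induction gives $\omega_k\le\min\{\varepsilon^5,2^{-2^k}\}$ for $k\le T$.

Let $A=2/(1-\tau)$. Choose a power $t$ of $\tau$ such that $\delta:=tv/A\in[\tau\bar\delta,\bar\delta]$. At iteration $T$, choose $dy$ so that $y+dy=((A+1)\delta,\delta)$. The unit step is accepted as before, and (15) gives $\omega_{T+1}=O(\omega_T)\le\delta^2/2$.

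From now on take $dy=\pm(-v,v)$, with the sign that decreases the larger component of $y$. While $\omega\le\delta^2$ and $y_i\ge\delta$, (A6) gives
$$|dw_i|\le K(|\psi|+|\psi_a|v+K\mu)\le4K^2\delta^2 .$$
Also $(A+1)\delta=\frac{3-\tau}2tv\le\frac{1+\tau}{2\tau}tv$. By Lemma 6.1 the step size is $t$, and the step exchanges $y_1$ and $y_2$.

Each such step increases $\omega$ by at most $4K^2\delta^2t$. The exchanges therefore continue for at least $\lfloor1/(8K^2t)\rfloor$ iterations. Since $1/t\ge(v/A)2^{2^{T-2}}$, this number exceeds $2^{2^{T-3}}$ for small $\varepsilon$. ∎

**Theorem 6.3** *Let $\psi=\psi_{\rm FB}$ and $W_k=I$, and take $m=1$ and $\pi=2v$ in (14). There is $c>0$ such that, for small $\varepsilon$ and some starting point with $\mu_0=\varepsilon^5$, the first $c\,2^T$ iterations of the implicit method are steady and produce no $\varepsilon$-stationary point.*

**Proof.** Euler's identity and (A6) give $|\psi_a|\le K\omega^2/y^2$. If $\omega\le\min\{y^2,y/K\}$, the linearized equation thus has the form $dw=O(\omega)+O(\omega)\,dy$. Subject to it, the QP minimizes
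$$2v\,dy+\tfrac12\big((dy-dw)^2+dy^2+dw^2\big).$$
Hence
$$dy=-v+O(\omega),\qquad dw=O(\omega). \tag{16}$$
When $\omega=O(\varepsilon^5)$, the KKT rows of $x_1$, $w$ and $\mu$ show that $\lambda=O(v)$. The iteration is then steady.

Fix an integer $j\ge1$ with $\tau/(1-\tau^j)\le(1+\tau)/2$, and put $\bar y=\tau v/(1-\tau^j)$. Start with $|y^0-\bar y-Tv|\le\varepsilon^4$. Induction using (15) and (16) shows that the first $T$ steps are unit steps, with $y^k\ge\tau v/2$ and $\omega_{k+1}=O(\omega_k^2/v)$. Acceptance follows as in Theorem 6.2. In particular,
$$\omega_T\le2^{-2^T}=\bar\delta^4,\qquad\sum_{k\le T}\omega_k=O(\varepsilon^5),\qquad y^T=y^0-Tv+O(\varepsilon^5).$$
The value $y^T$ depends continuously on $y^0$, so we may choose $y^0$ with $y^T=\bar y$.

Put $s_i=\tau^{1+ij}$, so that $\sum_{i\ge0}s_i\le1$. We claim that $t_{T+i}=s_i$ as long as $s_iv\ge2\bar\delta$. Suppose this holds for the preceding indices. Then (16) gives, with constants independent of $i$,
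$$\omega_{T+i}=O(\bar\delta^4),\qquad y^{T+i}=\frac{s_iv}{1-\tau^j}+O(\bar\delta^4).$$
So (16) applies again, and
$$y^{T+i}+s_i\,dy=\frac{\tau^js_iv}{1-\tau^j}+O(\bar\delta^4)>0 .$$
Lemma 6.1 with $\delta=\bar\delta$ proves the claim. The number of indices with $s_iv\ge2\bar\delta$ is at least $c\,2^T$. ∎

## 7 Verification for Special Smoothing Functions

Besides $\psi_{\rm FB}$ and $\psi_{\min}$, the examples in [8, Section 7] are
$$\psi_3=\sqrt{a^2+b^2+\kappa ab+c^2}-a-b\qquad(-2\le\kappa<2),$$
$$\psi_4=\kappa\,\psi_{\rm FB}-\tfrac{1-\kappa}4\,G(a,c)G(b,c)\qquad(0<\kappa\le1),$$
where $G(s,c)=\sqrt{s^2+c^2}+s$. All four satisfy (A1)–(A5) by [8, Proposition 7.5].

**Proposition 7.1** *Each of the four functions satisfies (A6). For $0<c\le1$, the derivative bounds in (C2) hold globally for $\psi_{\rm FB}$, $\psi_{\min}$ and $\psi_3$, and on bounded sets for $\psi_4$.*

**Proof.** Each square root is the norm of a linear image of $(a,b,c)$ and is at least $c$. Its gradient is therefore bounded, and its Hessian is $O(1/c)$. This gives the derivative bounds.

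The family $\psi_3$ contains $\psi_{\rm FB}$ and $\psi_{\min}$. Its members are positively homogeneous and smooth near $(1,0,0)$, where $\psi=0$ and $\psi_b=\kappa/2-1<0$. Taylor's formula gives $\psi-b\psi_b-c\psi_c=O(\omega^2)$ at $(1,b,c)$. Homogeneity and Euler's identity then give the three estimates in (A6). Also $\phi(-a,0)=2a$.

For $\psi_4$ we have $\phi(-a,0)=2\kappa a$. Put $\Pi=G(a,c)G(b,c)$. Then $\Pi_b\ge0$, so the product term only makes $\psi_b$ more negative. Since $0\le G(b,c)\le2\omega$, we have $|\Pi_a|\le4\omega$. Homogeneity of $G$ gives
$$|\Pi-b\Pi_b-c\Pi_c|=c\,G_c(a,c)\,G(b,c)\le2\omega^2 .$$
These estimates and those for $\psi_{\rm FB}$ prove (A6). ∎

## 8 Concluding Remarks

The implicit smooth SQP method does not need lower-level nondegeneracy for global convergence. Under standard boundedness conditions, however, its worst-case iteration count is doubly exponential, while that of the explicit method is polynomial. The cause is that the equation $e^\mu-1=0$ lets $\mu$ fall far below the stationarity residual. Some smoothing Newton methods for complementarity problems also treat $\mu$ as a variable, but tie it to the residual [9]. Our examples show what the lack of such a safeguard can cost in optimization.

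The lower bounds use identity or nearly identity matrices. They leave open the complexity under a particular quasi-Newton update, and they do not bear on the local superlinear convergence conjectured in [8] for nondegenerate limits. It would also be interesting to know whether the lower bounds of Section 6 can be attained from a set of starting points as large as that in Theorem 5.1.
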